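\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}

\title{Limits of capacitor sharing in dc microgrids with constant power loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability guarantees for ad hoc dc microgrids size each capacitor for the full rating of its load, even when only a fraction $q$ of the installed load can run at once. We ask whether planning the network allows this sizing rule to be scaled down. We use the model of Cavanagh, Belk and Turitsyn: ideal sources, ideal constant power loads, and inductive lines of bounded total resistance. For identical loads and one cable type, we find the smallest scale factor achievable by any network as the number of loads grows. It equals $q$ if the capacitances are exact. It equals $1$ if stability must hold for all capacitances within a fixed tolerance, however small. Our central result is the second lower bound, which holds on every sufficiently large network, whatever its topology and line lengths. On radial networks of identical units, the number of active loads needed to cause instability is bounded independently of the network size.
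\end{abstract}

\begin{IEEEkeywords}
Network analysis and control, Power systems, Robust stability, Stability of nonlinear systems
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{H}{ouseholds} rarely draw their rated power at the same time. Distribution systems rely on this \textit{load diversity}: generators and feeders are sized for the largest simultaneous demand, which can be far below the sum of the ratings. A dc microgrid also needs capacitors, because regulated converters act as negative resistances and destabilize inductive lines. It is natural to ask whether the capacitors can be sized for simultaneous demand too.

Cavanagh, Belk and Turitsyn \cite{cbt}, building on \cite{belk}, certified transient stability of \textit{ad hoc} microgrids, whose topology is unknown. They cap the total demand, yet their conditions give every load of rating $p_k^{\max}$ a capacitance above
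\begin{equation}\label{eq:rule}
\tau p_k^{\max}/V_0^2 ,
\end{equation}
where $\tau$ is the line time constant and $V_0$ the source voltage. Their necessary condition comes from a two bus system, in which the load has no idle neighbors whose capacitors could help it. They name restricted topologies as a direction for further work.

Later papers give decentralized sufficient conditions for richer component models \cite{generic,invariant,laib,sun}, robust tests for a given network with uncertain loads \cite{liu}, and simulations of the effect of topology \cite{wienand}. Instability of converter cascades with unfavorable line parameters is shown in \cite{cezar}. We know of no result that determines how much capacitance diversity can save on the most favorable network.

We settle this for large networks of identical units and one cable type. The answer is Eq.~\eqref{eq:main}. With exact components, \eqref{eq:rule} can asymptotically be multiplied by the fraction $q$ of the installed load that may be active (Theorem~\ref{th:exact}). With any fixed worst-case tolerance on the capacitors, no fixed multiplier below one works on any sufficiently large network (Theorem~\ref{th:all}). This holds even if capacitors can only exceed their specified values. The lower bound extends to unequal ratings and mixed cables, with $\tau$ the smallest time constant.

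Several ingredients have a history. Modal tests for indefinite damping appear in \cite{freitas}, and averaging of damping by fast rotation in \cite{crauel}. That small irregularities can confine oscillations goes back to Anderson \cite{anderson} and, for structures, Hodges \cite{hodges}. Our argument for trees is an instance of operator norm localization \cite{ctwy}, proved by Baker's layering \cite{baker}. Norm localization fails on expanders, so for general networks we combine a weighted trace inequality with a count of many localized test vectors.

\section{Models and Notation}\label{sec:models}

Every bus carries a source of voltage $V_0$ or a load. There are $n$ loads, each joined to a source by some path. Lines between two sources play no role and are omitted, which leaves $m\ge n$ lines. Let $\nabla\in\mathbb{R}^{m\times n}$ be the incidence matrix restricted to the loads. It has rank $n$. As in \cite{cbt},
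\begin{align}
L_\alpha \dot i_\alpha&=-R_\alpha i_\alpha+\big(\nabla(v-V_0\mathbf 1)\big)_\alpha,\label{eq:line}\\
C_k\dot v_k&=-p_k/v_k-(\nabla^Ti)_k.\label{eq:load}
\end{align}
The time constants $\tau_\alpha=L_\alpha/R_\alpha$ lie in $[\tau,\chi\tau]$. \textit{One cable type} means $\chi=1$. A load pattern is \textit{admissible} if $0\le p_k\le p_k^{\max}$ and $\sum_kp_k\le P_{\max}$. We put
\[
\bar p=\max_kp_k^{\max},\qquad N=P_{\max}/\bar p,
\]
so any set of at most $N$ loads may run together. Throughout, we keep the standing assumption of \cite{cbt}:
\begin{equation}\label{eq:budget}
\sum_\alpha R_\alpha\le R_{\max},\qquad P_{\max}<\frac{V_0^2}{4R_{\max}}.
\end{equation}

Equilibria solve $v=V_0\mathbf 1-Y^{-1}(p_k/v_k)_k$ with $Y=\nabla^TR^{-1}\nabla$. The entries of $Y^{-1}$ lie in $[0,R_{\max}]$, so by \eqref{eq:budget} the right side is a contraction of $[V_0/2,V_0]^n$ in the maximum norm. Its fixed point is the \textit{operating point} (see also \cite[Lemma 1]{cbt}).

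A capacitor with specified value $C_k^0$ and \textit{tolerance} $\eps\ge0$ may have any value $C_k\in[C_k^0,e^\eps C_k^0]$. Fix voltage limits $V_0/2<V_{\rm tr}\le V_{\min}<V_0$. We use two notions of stability, each required for all admissible patterns and all capacitances within tolerance.
\begin{itemize}
\item A network is \textit{spectrally stable} if the Jacobian at the operating point has no eigenvalue with positive real part.
\item It is \textit{secure} if the operating point is asymptotically stable with voltages at least $V_{\min}$, and if, whenever one load switches at an operating point, the voltages stay above $V_{\rm tr}$ and the state converges to the new operating point.
\end{itemize}
Security implies spectral stability. Our constructions achieve the former and our lower bounds exclude the latter.

Measure time in units of $\tau$. In the coordinates $(C^{1/2}\delta v,L^{1/2}\delta i)$ the Jacobian is
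\begin{equation}\label{eq:A}
A=\begin{bmatrix}\Gamma&-M^T\\ M&-\Theta\end{bmatrix},\qquad M=\tau L^{-1/2}\nabla C^{-1/2},
\end{equation}
where $\Gamma=\diag\big(\tau p_k/(C_kv_k^2)\big)$ and $\Theta=\diag(\tau/\tau_\alpha)\preceq I$. The matrix $K=M^TM$ is positive definite, with nonpositive off-diagonal entries. Its eigenvalues are the squared resonant frequencies of the lossless network.

We write $K_U$ for the principal submatrix on a set $U$ of loads, $|K|$ for the entrywise absolute value, $\|\cdot\|$ for the spectral norm, and $\jj=\sqrt{-1}$. Since $|K_U|=2\diag(K_U)-K_U\preceq2\diag(K_U)$, the Perron--Frobenius theorem gives
\begin{equation}\label{eq:abs}
\|K_U\|\le\big\||K_U|\big\|\le2\max_{k\in U}K_{kk}.
\end{equation}

\section{Stability with Exact Components}\label{sec:exact}

We first show that there is a saving to be lost. In this section $\eps=0$, there is one cable type, $N\le n$, and the units are \textit{identical}:
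\begin{equation}\label{eq:identical}
p_k^{\max}=\bar p,\qquad C_k^0=c\,\tau\bar p/V_0^2 .
\end{equation}
An active load can use the capacitors of idle loads if every mode is spread over the whole network.

\begin{lemma}\label{le:short}
Suppose $K$ has simple eigenvalues and its unit eigenvectors satisfy $u_l(k)^2<c/N$ for all $l,k$. If all line lengths are multiplied by $\xi^2$, the network is secure for all sufficiently small $\xi>0$.
\end{lemma}
\begin{proof}
Scaling multiplies $R$ and $L$ by $\xi^2$ and replaces $K$ by $\xi^{-2}K$. For small $\xi$, \eqref{eq:budget} holds and all operating points equal $V_0\mathbf 1+O(\xi^2)$. The estimates below are uniform over admissible patterns.

Let the pattern switch from $p^-$ to $p$, with operating points $v^-$ and $v^+$, and put $x=C^{1/2}(v-v^+)$. Eliminating the currents from \eqref{eq:line} and \eqref{eq:load} gives the exact equation
\[
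\ddot x+(I-\Gamma_1)\dot x+(\xi^{-2}K-\Gamma_2)x=0,
\]
where $\Gamma_1$ and $\Gamma_2$ are diagonal with entries $\tau p_k/(C_kv_k^2)$ and $\tau p_k/(C_kv_kv_k^+)$. Let $W=K^{1/2}$, $\Gamma_0=\diag\big(p_k/(c\bar p)\big)$ and $z=(\xi^{-1}Wx,\dot x)$. Then $\dot z=(\xi^{-1}S+B_0+E)z$ with
\[
S=\begin{bmatrix}0&W\\-W&0\end{bmatrix},\qquad B_0=\begin{bmatrix}0&0\\0&\Gamma_0-I\end{bmatrix}.
\]
Initially $x=O(\xi^2)$ and $\dot x_k=\tau C_k^{-1/2}(p_k^--p_k)/v_k^-$, so $\|z(0)\|\le z_0$ for a constant $z_0>0$. While $\|z\|\le2z_0$, we have $v=V_0\mathbf 1+O(\xi)$ and $\|E\|=O(\xi)$.

The eigenvalues $\jj\omega_a$ of $S$ are distinct, with orthonormal eigenvectors $(u_l,\pm\jj u_l)/\sqrt2$. In this basis the diagonal part $D$ of $B_0$ has entries $(u_l^T\Gamma_0u_l-1)/2$. Since $\tr\Gamma_0\le N/c$, the hypothesis gives $D\preceq-\nu I$ for a constant $\nu>0$. In the same basis define a Hermitian matrix $G$ by $G_{aa}=0$ and $G_{ab}=2\jj(B_0)_{ab}/(\omega_b-\omega_a)$. Then $GS-SG=2(D-B_0)$, so
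\[
\frac{d}{dt}\,z^*(I+\xi G)z=z^*\big(2D+O(\xi)\big)z\le-\nu\|z\|^2 .
\]
For small $\xi$, $\|z\|$ therefore never reaches $2z_0$ and decays exponentially. The voltages stay within $O(\xi)$ of $V_0$ and converge, and the currents converge by \eqref{eq:line}. The same estimate for small initial deviations gives asymptotic stability.
\end{proof}

\begin{theorem}\label{th:exact}
Consider identical units with exact capacitances, one cable type and $N\le n$.
\begin{enumerate}
\item If $c<N/n$, no network is spectrally stable.
\item If $c\ge2N/n$, a feeder with one source at its end and $n$ equal, sufficiently short lines is secure.
\item There is a sequence $a_n\to1$ such that some network is secure whenever $c>a_nN/n$. One may take $a_n=1$ if a Hadamard matrix of order $n$ exists.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Since $\Theta=I$, the vectors $(0,y)$ with $M^Ty=0$ give $m-n$ eigenvalues of $A$ equal to $-1$. The other eigenvalues sum to $\tr\Gamma-n$. At total load $P_{\max}$ this is at least $N/c-n>0$.

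2) The feeder has simple eigenvalues, with eigenvectors
\[
u_l(k)=\frac{2}{\sqrt{2n+1}}\sin\frac{(2l-1)k\pi}{2n+1}.
\]
Thus $u_l(k)^2<2/n$ and Lemma~\ref{le:short} applies.

3) There are real orthogonal matrices $Q$ of order $n$ with all $Q_{kl}^2\le a_n/n$ and $a_n\to1$ \cite[Theorem 2]{ajm}; see also \cite{jm}. A normalized Hadamard matrix has $a_n=1$. Perturb $Q$ within the orthogonal group, keeping $Q_{kl}^2<c/N$, so that its first column $u_1$ has no zero entry. Change the signs of rows to make $u_1$ positive.

Take $\lambda_1=0$ and distinct $\lambda_2,\dots,\lambda_n$ close to $1$. Then $Q\diag(\lambda_l)Q^T$ is close to $I-u_1u_1^T$, so its off-diagonal entries are negative. Add a multiple of $I$ to obtain a matrix $Y$ with positive row sums. Join loads $k$ and $k'$ by a line of conductance $-Y_{kk'}$, and join load $k$ to a source by a line of conductance $(Y\mathbf 1)_k$. For this network $K$ is a multiple of $Y$, and Lemma~\ref{le:short} applies.
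\end{proof}

\section{Generalization to Components with Tolerance}\label{sec:tol}

We now allow unequal ratings, mixed cables and any topology. We assume that all capacitors fall short of \eqref{eq:rule} by a fixed margin:
\begin{equation}\label{eq:under}
0<\eps\le\tfrac12,\qquad C_k^0\le e^{-2\eps}\,\tau p_k^{\max}/V_0^2\quad\text{for all }k.
\end{equation}
Using one parameter for both margin and tolerance loses nothing, because spectral stability is preserved when the tolerance is reduced.

The argument has three steps. Stability limits the share of the high resonances that sits on active loads (Lemma~\ref{le:trace}). That share is also the rate at which these resonances move when the capacitors of the active loads vary. Integrating over the tolerance shows that no small set of loads can resonate nearly as high as the whole network (Lemma~\ref{le:tol} and Corollary~\ref{co:top}). Finally, we construct such a set (Theorems~\ref{th:radial} and \ref{th:all}).

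Some line has $R_\alpha\le R_{\max}/m$. At a load $k$ on that line, $K_{kk}\ge\tau^2/(L_\alpha C_k)$. By \eqref{eq:budget} and \eqref{eq:under}, for all capacitances within tolerance,
\begin{equation}\label{eq:stiff}
\|K\|\ge4mN/\chi .
\end{equation}
We weight the resonances by
\[
h(x)=\cosh\sqrt x-1=\sum_{r\ge1}\frac{x^r}{(2r)!},
\]
which is nonnegative, increasing and convex on $[0,\infty)$. Put $\sigma=\eps^2/6$. From $h(x)=2\sinh^2(\sqrt x/2)$ and $\sinh(a+b)\ge e^b\sinh a$ for $a,b\ge0$, we get
\begin{equation}\label{eq:growth}
h(e^{\sigma/2}x)\ge e^{\sigma\sqrt x/4}\,h(x).
\end{equation}

\begin{lemma}\label{le:trace}
Suppose $0\preceq\Gamma\preceq8I$ and $A$ has no eigenvalue with positive real part. Then, for $0<\beta\le1/8$,
\[
\tr\big[\Gamma h(\beta^2K)\big]\le\Big(1+200\beta^2+\frac{400m}{\|K\|}\Big)\tr h(\beta^2K).
\]
\end{lemma}
\begin{proof}
Write $A=B+\jj H$ with $B=\diag(\Gamma,-\Theta)$. Then $-I\preceq B\preceq8I$, $H$ is Hermitian, and $H^2=\diag(K,MM^T)$. Consider the entire function
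\[
\phi(\zeta)=\tr e^{\beta H+\zeta B}=\sum_{r\ge0}\phi_r\zeta^r .
\]
It is real on the real axis, so the $\phi_r$ are real. By the Dyson expansion, $\phi_r$ is the integral of
\[
\tr\big(e^{t_0\beta H}Be^{t_1\beta H}\cdots Be^{t_r\beta H}\big)
\]
over the simplex $t_0+\dots+t_r=1$, $t_l\ge0$, of measure $1/r!$. H\"older's inequality for Schatten norms, with exponents $1/t_l$, gives $|\phi_r|\le8^r\phi_0/r!$. Hence
\begin{align}
\operatorname{Im}\phi(-\jj\beta)&\le-\beta\phi_1+(\sinh8\beta-8\beta)\phi_0\nonumber\\
&\le-\beta\phi_1+90\beta^3\phi_0.\label{eq:upper}
\end{align}

On the other hand, $\phi(-\jj\beta)=\tr e^{-\jj\beta A}$. Denote the eigenvalues of $A$ by $-d_l+\jj\omega_l$. We have $d_l\ge0$ by hypothesis and $d_l\le1$ because $B\succeq-I$. The spectrum is closed under conjugation and $\sum_ld_l=-\tr B$, so
\begin{align}
\operatorname{Im}\phi(-\jj\beta)&=\sum_l\cosh(\beta\omega_l)\sin(\beta d_l)\ge\sum_l\sin(\beta d_l)\nonumber\\
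&\ge-\beta\tr B-(n+m)\beta^3/6.\label{eq:lower}
\end{align}

Let $Z=\tr h(\beta^2K)=\tr h(\beta^2MM^T)$. Odd powers of $H$ have zero diagonal blocks, and $\Theta\preceq I$. Therefore
\[
\phi_0=n+m+2Z,\qquad\phi_1-\tr B\ge\tr\big[\Gamma h(\beta^2K)\big]-Z.
\]
Comparing \eqref{eq:upper} with \eqref{eq:lower} yields
\[
\tr\big[\Gamma h(\beta^2K)\big]-Z\le100\beta^2\phi_0\le200\beta^2(Z+m).
\]
Finally, $Z\ge\beta^2\|K\|/2$, so $\beta^2m\le2mZ/\|K\|$.
\end{proof}

From here on, $K$ refers to the network with every capacitor at its largest value $e^\eps C_k^0$.

\begin{lemma}\label{le:tol}
Suppose a spectrally stable network satisfies \eqref{eq:under} and $N\ge400\chi/\eps$. Then for every set $U$ of at most $N$ loads and $0<\beta^2\le\eps/800$,
\begin{equation}\label{eq:key}
\sigma\tr h(e^\sigma\beta^2K_U)\le\tr h(\beta^2K).
\end{equation}
\end{lemma}
\begin{proof}
Let $\Pi$ be the coordinate projection onto $U$. For $t\in[0,\eps]$, set $C_k=e^{\eps-t}C_k^0$ on $U$ and leave the other capacitors at their largest values. This replaces $K$ by $K(t)=e^{t\Pi/2}Ke^{t\Pi/2}$.

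Choose $p_k=e^\eps C_kV_0^2/\tau$ on $U$ and $p_k=0$ elsewhere. This pattern is admissible by \eqref{eq:under} and $|U|\le N$. The operating voltages lie in $[V_0/2,V_0]$, so $e^\eps\Pi\preceq\Gamma\preceq8I$. By \eqref{eq:stiff}, the factor in Lemma~\ref{le:trace} is at most $1+\eps/2$. Since $e^{-\eps}(1+\eps/2)\le e^{-\eps/2}\le\kappa:=1-\eps/3$, we obtain
\begin{equation}\label{eq:share}
\tr\big[(\Pi-\kappa I)\,h(\beta^2K(t))\big]\le0
\end{equation}
for all $t\in[0,\eps]$ and all $0<\beta^2\le\eps/800$.

Define $f(x)=\int_0^xh(y)\,dy/y$ and $J(t)=\beta^2e^{-\kappa t}K(t)$. Then $\dot J=\frac12(\Pi J+J\Pi)-\kappa J$ and $Jf'(J)=h(J)$. Using \eqref{eq:share} with $\beta^2e^{-\kappa t}$ in place of $\beta^2$,
\[
\frac{d}{dt}\tr f(J)=\tr\big[(\Pi-\kappa I)\,h(J)\big]\le0 .
\]
The principal submatrix of $J(\eps)$ on $U$ is $e^{2\sigma}\beta^2K_U$, because $(1-\kappa)\eps=2\sigma$. As $f$ is nonnegative and increasing, eigenvalue interlacing gives
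\[
\tr f(e^{2\sigma}\beta^2K_U)\le\tr f(J(\eps))\le\tr f(\beta^2K).
\]
The power series show that $f\le h$, and monotonicity of $h$ gives $f(e^\sigma x)\ge\sigma h(x)$. This proves \eqref{eq:key}.
\end{proof}

\begin{corollary}\label{co:top}
Suppose a spectrally stable network satisfies \eqref{eq:under} and $N\ge10^6\chi\eps^{-7}$. Then $\|K_U\|<e^{-\sigma/2}\|K\|$ whenever $|U|\le N$.
\end{corollary}
\begin{proof}
Take $\beta^2=\eps/800$ and $x=\beta^2\|K\|$. If the claim fails, \eqref{eq:key} gives $\sigma h(e^{\sigma/2}x)\le nh(x)$. By \eqref{eq:growth},
\[
\sigma\sqrt x/4\le\log(n/\sigma)\le\sqrt{n/\sigma},
\]
so $x\le16n/\sigma^3=3456\,n\eps^{-6}$. But \eqref{eq:stiff} gives $x\ge\eps nN/(200\chi)\ge5000\,n\eps^{-6}$.
\end{proof}

\begin{theorem}\label{th:radial}
Suppose the lines between loads form a forest, and the values $C_k^0$ are equal and satisfy \eqref{eq:under}. Let $\ell=\lceil54/\eps^2\rceil$. If
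\[
N\ge\max\{10^6\chi\eps^{-7},\ \ell^{2\ell}\},
\]
the network is not spectrally stable, whatever the value of $n$. If the forest is a path, the term $\ell^{2\ell}$ may be dropped.
\end{theorem}
\begin{proof}
Let $\hat K=K/\|K\|$ and let $x$ be a unit vector with $x^T\hat Kx=1$. Because the capacitances are equal, $\sum_{k'\ne k}|\hat K_{kk'}|\le\hat K_{kk}\le1$. Root each tree, and call a line between loads \textit{weak} if its entry in $\hat K$ has modulus below $\ell^{-2}$. Each load meets at most $\ell^2$ lines of the forest that are not weak.

The entries of the weak lines form a matrix $T+T^T$, where row $k$ of $T$ holds only the entry from $k$ to its parent. Then $T^TT$ is diagonal with entries at most $\ell^{-2}$. So the weak lines contribute at most $2/\ell$ to $x^T\hat Kx$.

Divide the other lines of the forest into $\ell$ classes by the depth of their lower end modulo $\ell$. Since $\sum_{k\ne k'}|\hat K_{kk'}x_kx_{k'}|\le1$, the off-diagonal entries of some class contribute at most $1/\ell$.

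Set to zero the off-diagonal entries of this class and of the weak lines. The result is block diagonal and has an eigenvalue of at least $1-3/\ell$. Each block belongs to a subtree $U$ with at most $\ell$ levels, so $|U|\le\ell^{2\ell}$. For a path rooted at one end, $|U|\le\ell$. In a forest no removed line joins two loads of the same subtree, so the block equals $\hat K_U$. Hence some $U$ with $|U|\le N$ satisfies
\[
\|\hat K_U\|\ge1-3/\ell\ge1-\sigma/3\ge e^{-\sigma/2}.
\]
By Corollary~\ref{co:top}, the network is not spectrally stable.
\end{proof}

In a meshed network the highest resonance may be out of reach of every small set. We aim instead at the highest level that a positive fraction of the resonances approach.

\begin{theorem}\label{th:all}
For every $q\in(0,1]$, $c<1$, $\eps>0$ and $\chi\ge1$ there is an $n_0$ with the following property. If a network satisfying \eqref{eq:budget} has $n\ge n_0$ loads, tolerance $\eps$, and
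\[
P_{\max}\ge qn\bar p,\qquad C_k^0\le c\,\tau p_k^{\max}/V_0^2\quad\text{for all }k,
\]
then it is not spectrally stable, and hence not secure.
\end{theorem}
\begin{proof}
Reduce $\eps$ until $\eps\le1/2$ and $c\le e^{-2\eps}$, so that \eqref{eq:under} holds. Suppose there is a sequence of spectrally stable networks satisfying the hypotheses, with $n\to\infty$. Since $N\ge qn$, Lemma~\ref{le:tol} and Corollary~\ref{co:top} apply for large $n$. Put $\hat K=K/\|K\|$.

\textit{Step 1: the limiting spectrum is not concentrated at zero.}
Let $U_0$ consist of the $\lfloor qn\rfloor$ loads with the largest entries $\hat K_{kk}$, and let $d$ be the smallest of these entries. The norm of a positive semidefinite matrix is at most the sum of the norms of two complementary principal submatrices. By Corollary~\ref{co:top} and \eqref{eq:abs}, $1\le e^{-\sigma/2}+2d$. Therefore
\[
\tr\hat K\ge\lfloor qn\rfloor(1-e^{-\sigma/2})/2 .
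\]
Pass to a subsequence along which the empirical eigenvalue distribution of $\hat K$ converges weakly to a probability measure $\mu$ on $[0,1]$. Its mean is positive, so the largest point $\rho$ of its support is positive.

Let $\rho'=e^{-\sigma/2}\rho$. Every neighborhood of $\rho$ has positive measure, so there is an integer $r\ge1$ with
\[
3b:=\int\lambda^{2r}(\lambda-\rho')\,d\mu(\lambda)>0 .
\]

\textit{Step 2: many sparse vectors reach the level $\rho'$.}
Let $a=b^2/2^{r+2}$. Obtain $X$ from $\hat K^r$ by setting to zero all entries of modulus below $a$. Entrywise, $|X|\le|\hat K^r|\le|\hat K|^r$, and $|\hat K|$ has norm at most $2$ by \eqref{eq:abs}. Thus $\|X\|\le2^r$, and the entries of $|\hat K^r|$ sum to at most $2^rn$. It follows that $X$ has at most $2^rn/a$ nonzero entries and, in the Frobenius norm,
\[
\|X-\hat K^r\|_F^2\le2^ran=b^2n/4 .
\]
The columns $x_k$ of $X$ and the columns of $\hat K^r$ have norm at most $1$, and $\|\hat K-\rho'I\|\le1$. Consequently, for large $n$,
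\[
\sum_kx_k^T(\hat K-\rho'I)x_k\ge\tr\big[\hat K^{2r}(\hat K-\rho'I)\big]-bn\ge bn .
\]
Each term is at most $1$, so at least $bn/2$ terms are at least $b/2$. The corresponding columns satisfy
\begin{equation}\label{eq:good}
\|x_k\|^2\ge b/2,\qquad x_k^T\hat Kx_k\ge\rho'\|x_k\|^2 .
\end{equation}
At most $bn/4$ columns have more than $\Delta=2^{r+2}/(ab)$ nonzero entries. With $\theta=\min\{b/4,q/\Delta\}$, we can therefore select $\lfloor\theta n\rfloor$ columns that satisfy \eqref{eq:good} and have at most $\Delta$ nonzero entries each. Let $U$ be the union of their supports. Then $|U|\le qn\le N$.

\textit{Step 3: the set $U$ violates \eqref{eq:key}.}
Fix $w>0$ and let $F=h(e^\sigma w\hat K_U)\succeq0$. View the selected columns as vectors on $U$. For each of them, Jensen's inequality and \eqref{eq:good} give
\[
x_k^TFx_k\ge\tfrac b2\,h(e^\sigma w\rho')=\tfrac b2\,h(e^{\sigma/2}w\rho).
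\]
The sum of the matrices $x_kx_k^T$ has norm at most $\|X\|^2\le4^r$. Hence
\[
4^r\tr F\ge\lfloor\theta n\rfloor\,\tfrac b2\,h(e^{\sigma/2}w\rho).
\]
Apply \eqref{eq:key} with $\beta^2=w/\|K\|$, which is allowed for large $n$ by \eqref{eq:stiff}. Dividing by $n$ and letting $n\to\infty$ gives
\[
\frac{\sigma\theta b}{2\cdot4^r}\,h(e^{\sigma/2}w\rho)\le\int h(w\lambda)\,d\mu(\lambda)\le h(w\rho).
\]
The constant on the left is positive and independent of $w$. For large $w$ this contradicts \eqref{eq:growth}.
\end{proof}

\begin{remark}
The proofs use only the configurations of Lemma~\ref{le:tol}. The instability therefore occurs with one group of loads on and the rest off, and with the ratio $C_k/C_k^0$ constant on each of the two groups. The line parameters are known exactly, and no capacitor is below its specified value.
\end{remark}

For identical units \eqref{eq:identical}, one cable type and $P_{\max}=qn\bar p$, let $c_n(q,\eps)$ be the infimum of the values $c$ for which some network with $n$ loads is secure.

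\begin{corollary}\label{co:main}
For every $q\in(0,1]$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}c_n(q,\eps)=\begin{cases}q,&\eps=0,\\[2pt]1,&\eps>0.\end{cases}
\end{equation}
\end{corollary}
\begin{proof}
Theorem~\ref{th:exact} gives the first case, and Theorem~\ref{th:all} gives the lower bound in the second. For the upper bound let $c>1$. By \cite[Theorem 3]{cbt} and the Lyapunov function in its proof, two lower bounds on the capacitances ensure security. The first is $C_k>\tau'\bar p/V_{\rm tr}^2$ for some $\tau'>\tau$. The second tends to zero as $R_{\max}\to0$ with the other data fixed. We may raise $V_{\rm tr}$ and $V_{\min}$ toward $V_0$, since this only strengthens the conclusion, until the first bound holds. We then shorten the lines until the second holds. Both persist for larger capacitances, so $c_n(q,\eps)\le1$.
\end{proof}

\section{Discussion}

The two bus example of \cite{cbt} shows that a capacitance of order \eqref{eq:rule} is needed on some network. Theorem~\ref{th:all} shows that, with any fixed tolerance and any fixed $q$, a proportional sizing rule needs it on every large network. For one cable type, restricting the topology can thus improve the condition $C_k>\tau p_k^{\max}/V_{\rm tr}^2$ of \cite{cbt} by a factor of at most $(V_0/V_{\rm tr})^2$ in the limit. This is about $2.3$ at the value $V_{\rm tr}=0.66V_0$ used there, and it does not depend on $q$.

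The evenly spaced feeder shows how abrupt the loss is. Fix $\eps$ and a value of $N$ large enough for Theorem~\ref{th:radial}, and let $n$ grow. With exact components and short lines, the total capacitance $2\tau P_{\max}/V_0^2$ suffices for every $n\ge N$. With tolerance, identical units need a total that grows linearly in $n$. A stability study at nominal values can therefore understate the requirement by an unbounded factor, even if it covers every load pattern.

The lower bounds concern large systems and worst-case capacitor values. The constants in Theorem~\ref{th:radial} are far from practical sizes, and the compactness argument in Theorem~\ref{th:all} gives no explicit $n_0$. Neither theorem excludes a useful saving in a small microgrid.

\section{Design Implications and Path Forward}

Within this model, a mass-produced load unit intended for arbitrarily large microgrids should carry a capacitor sized for its own rating, even if every network will be planned. A saving from diversity must then come from giving up the uniform sizing rule, or from effects that the model omits. Our proofs rely on the highest resonances, where capacitor losses and finite converter bandwidth \cite{generic} matter most, so these effects are the natural candidates.

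Three questions remain open. Theorem~\ref{th:all} assumes that all capacitors are undersized, and we do not know whether an uneven allocation can lower the total by a constant factor. We also do not know whether a bounded number of active loads destabilizes every meshed network, as it does every radial one. Finally, it would be useful to know how likely instability is when the capacitor errors are random.

\end{document}
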